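# THE LIMITS OF FOURIER INVERSION FOR THE ESTIMATION OF A DENSITY AND ITS DERIVATIVES FROM ONE SIDE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ and characteristic function $\psi$, and suppose that $g=f^{(\nu)}$ is to be estimated at a point, which we take to be $0$. Blum and Susarla (1977) treated this problem under the condition

(A1) $\qquad |g(-u)-g(0)|\le Lu^\alpha$ for $0\le u\le\delta$,

which says nothing about $f$ to the right of $0$. They multiplied the sample characteristic function $\psi_n$ by $\phi(\mu_nt)$, where $\phi$ is the characteristic function of a fixed density $w$ on $(0,1)$, and inverted the product over $[-M_n,M_n]$. With $r=2\alpha+2\nu+1$, they obtained mean square error $O(n^{-2\alpha/r+\varepsilon})$ for any given $\varepsilon>0$. The minimax rate is $n^{-2\alpha/r}$ (compare Farrell (1972) and Stone (1980)). One-sided kernels, such as those of Singh (1977), attain it, but they use all frequencies. We determine what is lost when the frequencies are limited, first for the method of Blum and Susarla and then for arbitrary sets of frequencies.

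For their method, Theorem 3.1 characterizes the sequences $\mu_n,M_n$ for which some compactly supported $w$ gives asymptotic unbiasedness under (A1). Theorem 3.2 deduces the attainable rates. Let $\ell_n=n^{o(1)}$ be nondecreasing. Their estimator can reach the rate $n^{-2\alpha/r}$ at all bounded densities satisfying (A1), with $M_n=O(n^{1/r}\ell_n)$, if and only if
$$\sum_n\frac{\log n}{n\,\ell_n^2}<\infty. \tag{1.1}$$
The same test decides whether the randomized version used in their variance calculation can reach the rate $(\ell_n^{2\nu+1}/n)^{2\alpha/r}$. Thus $\ell_n=\log n\,(\log\log n)^\beta$ is possible exactly when $\beta>1/2$.

For arbitrary frequencies, let $\alpha\le1$ and consider uniformly bounded densities on $[-1,1]$ satisfying (A1). Suppose that $\psi$ may be evaluated exactly at any $N$ complex points, chosen sequentially, and that any deterministic rule may be applied to the values. Theorem 3.3 shows that for $\nu=0$ the least worst-case error is asymptotic to
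$$L\left(\frac{(\alpha+\nu)\log N}{\pi^2N}\right)^{\alpha}.$$
For $\nu\ge1$ the same holds to within the factor $(1-\delta)^\alpha$. Consequently, for estimators linear in values of $\psi_n$, order $n^{1/r}\log n$ values are necessary and sufficient for the minimax rate (Theorem 3.4).

The usual way to justify a cut-off is to make the whole tail of $\phi$ small. This is governed by the theorem of Ingham (1934) and requires $\beta>1$ above. We make $\phi$ small only near the cut-offs, using the multiplier theorem of Beurling and Malliavin (1962), and show that nothing better is possible. The question concerns the speed of Riemann localization along a chosen sequence; for estimates valid at all cut-offs, see Popov and Semenova (2025).

Filters for piecewise smooth functions (Tanner (2006), Tadmor (2007)) have error exponentially small in $N$ times the distance to a jump. This already suggests the order of the upper bound in Theorem 3.3, and our main contribution there is the lower bound. The barrier of Adcock, Hansen and Shadrin (2014) concerns stable recovery of analytic functions from consecutive Fourier coefficients. For arbitrary frequencies, the closest result we know is that of Borwein and Erdélyi (2006), which prevents concentration at an interior point on scales much below $1/N$. It does not give the logarithm.

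Below, $C$ and $c$ are positive constants which may change from line to line.

## 2. Definition of the estimators

Fix $\alpha>0$ and an integer $\nu\ge0$. Let $\mathcal A$ be the class of densities which, for some $L$ and $\delta$, have $\nu$ continuous derivatives on $[-\delta,0]$ and satisfy (A1). Derivatives at $0$ are taken from the left. Let $\mathcal A_0$ consist of the compactly supported members of $\mathcal A$ with $\nu$ continuous derivatives on all of $\mathbb R$.

Let $Y_1,Y_2,\dots$ be i.i.d. and independent of the $X_j$, with characteristic function $\phi$ and a density $w$ vanishing off a bounded interval $(0,A)$. Blum and Susarla take $A=1$. This is only a normalization, since dividing $Y_j$ by $A$ and multiplying $\mu_n$ by $A$ leaves the estimators unchanged. Let $0<\mu_n<1$, $\mu_n\to0$ and $M_n\to\infty$, not necessarily monotonically, and put
$$T_n=\mu_nM_n,\qquad \Lambda_n=\log(1/\mu_n),\qquad D_T(u)=\frac{\sin Tu}{\pi u},$$
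$$W_T(u)=(w*D_T)(u)=\frac1{2\pi}\int_{-T}^Te^{-itu}\phi(t)\,dt,\qquad K_n(u)=\mu_n^{-1}W_{T_n}(u/\mu_n).$$
We consider
$$\hat g=\frac1n\sum_{j=1}^nK_n^{(\nu)}(-X_j),\qquad \tilde g=\frac1n\sum_{j=1}^nD_{M_n}^{(\nu)}(-X_j-\mu_nY_j). \tag{2.1}$$
The first is the estimator defined in (2.2) of Blum and Susarla (1977). The second is the one whose variance is computed in their Lemma 3.2. Since $\hat g=E[\tilde g\mid X_1,\dots,X_n]$, both have bias
$$B_n(f)=\int K_n^{(\nu)}(-y)f(y)\,dy-f^{(\nu)}(0),$$
which we regard as a linear functional of $f$.

For $b>0$ let $\Omega_b(t)=\sup\{\Lambda_n:|t-T_n|\le b\Lambda_n\}$, with $\sup\emptyset=0$. Our criterion is
$$\int_1^\infty\Omega_1(t)\,t^{-2}\,dt<\infty. \tag{2.2}$$

## 3a. Asymptotic unbiasedness

We show that (2.2) is necessary and sufficient for asymptotic unbiasedness. Four lemmas are needed.

LEMMA 3.1. *Let $T_n>0$ and $0<\Lambda_n\to\infty$ be any sequences. If $\int_1^\infty\Omega_b(t)t^{-2}dt$ is finite for one $b>0$, then $\Lambda_n/T_n\to0$ and the integral is finite for every $b>0$.*

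PROOF. The integral over $[T_n+b\Lambda_n/2,\,T_n+b\Lambda_n]$ tends to $0$ and is at least $b\Lambda_n^2/\{2(T_n+b\Lambda_n)^2\}$. This gives the first assertion.

Let $b'>b$ and $I_n(b)=[T_n-b\Lambda_n,T_n+b\Lambda_n]$. After discarding finitely many $n$, we have $I_n(3b')\subset[T_n/2,2T_n]\subset[1,\infty)$. For the measure $t^{-2}dt$, the interval $I_n(3b')$ then has at most $C$ times the measure of $I_n(b)$. Every finite family of intervals has a disjoint subfamily whose triples cover it. Hence, for each $y>0$, the set $\{\Omega_{b'}>y\}=\bigcup_{\Lambda_n>y}I_n(b')$ has at most $C$ times the measure of $\{\Omega_b>y\}$. Integrate over $y$. ∎

The next lemma says that $W_T$ can be small to the left of the support of $w$ only if $\phi$ is small on an interval around $T$.

LEMMA 3.2. *There are $C$ and $\theta\in(0,1)$, depending only on $A$ and $\nu$, with the following property. If $T\ge1$ and $|W_T^{(\nu)}|\le\varepsilon$ on $[-2,-1]$, then*
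$$|\phi(t)|\le C\,(T/t)^\nu(\varepsilon+e^{-T})^\theta e^{|t-T|},\qquad t>0.$$

PROOF. For $z\notin[0,A]$ put
$$S(z)=\Big(\frac1T\frac d{dz}-i\Big)^\nu\int_0^A\frac{w(v)e^{iTv}}{z-v}\,dv,\qquad S^*(z)=\overline{S(\bar z)}.$$
Both functions are bounded by $C$ on the connected set $G=\{z:\frac12<\operatorname{dist}(z,[0,A])<3\}$. Writing the sine in $D_T$ in terms of exponentials gives
$$S(z)-e^{2iTz}S^*(z)=-2\pi i\,T^{-\nu}e^{iTz}W_T^{(\nu)}(z).$$
This function is bounded by $C$ on the upper half-disc with diameter $[-2,-1]$, and by $2\pi\varepsilon$ on the diameter. By the two-constants theorem it is bounded by $C\varepsilon^{\theta_1}$, for some $\theta_1\in(0,1)$, on the disc $G_0=\{|z+\frac32-\frac i4|\le\frac18\}$. On that disc $|e^{2iTz}|\le e^{-T/4}$, so that $|S|\le C(\varepsilon^{\theta_1}+e^{-T/4})$ there.

A second use of the two-constants theorem, in $G\setminus G_0$, gives $|S|\le C(\varepsilon+e^{-T})^\theta$ on the curve $\operatorname{dist}(z,[0,A])=\frac34$. Integration by parts around this curve and Cauchy's formula give
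$$\frac1{2\pi i}\oint e^{i(t-T)z}S(z)\,dz=(-it/T)^\nu\phi(t),$$
and the lemma follows. ∎

For the converse we use the theorem of Beurling and Malliavin (1962) in the following form (see Mashreghi, Nazarov and Havin (2006)). *If $\Theta\ge0$ is Lipschitz on $\mathbb R$ and $\int\Theta(t)(1+t^2)^{-1}dt<\infty$, then some entire function $F\not\equiv0$ of exponential type satisfies $|F|\le e^{-\Theta}$ on $\mathbb R$.* We need $F$ to be a characteristic function. This is arranged by a saddle point argument of the kind used by Hayman (1956).

LEMMA 3.3. *If $\Theta$ is as above and even, there is a compactly supported $C^\infty$ density whose characteristic function is $O((1+|t|)^{-p}e^{-\Theta(t)})$ for every $p$.*

PROOF. *Step 1: real zeros.* Divide $F$ by a constant times a power of $z$, so that $F(0)=1$ and $|F|\le Ce^{-\Theta}$ on $\mathbb R$. Then $F(z)F(-z)=\prod(1-z^2/z_j^2)$, where the zeros $z_j$ of $F$, ordered by modulus, satisfy $|z_j|\ge cj$. Following a device in Koosis (1988, Chapter III), put $\xi_j=\operatorname{Re}(1/z_j)$ and
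$$V(z)=(\operatorname{sinc}z)^m\prod_j(1-\xi_j^2z^2),\qquad \operatorname{sinc}z=\frac{\sin z}z.$$
The function $V$ is even, has exponential type and only real zeros, and satisfies $V(iy)\ge1$. For real $t$ we have $|1\pm\xi_jt|\le|1\pm t/z_j|$, so $|V|\le Ce^{-\Theta}$ on $\mathbb R$. The product is bounded on $\mathbb R$ and lies in $[0,1]$ near $0$. We can therefore fix $m$ so that $|V|\le1$ on $\mathbb R$.

Put $\Xi=\log(1/|V|)\ge0$ and $P_y(s)=y/\{\pi(s^2+y^2)\}$. By the Poisson representation for such functions (Koosis (1988), Chapter III), $\int\Xi(s)(1+s^2)^{-1}ds<\infty$ and, for a constant $\sigma$,
$$\log|V(t+iy)|=\sigma y-\int P_y(s-t)\,\Xi(s)\,ds,\qquad y>0. \tag{3.1}$$
Let $J_0=\{|s|<2\}$ and $J_j=\{2^j\le|s|<2^{j+1}\}$ for $j\ge1$. Put $m_j=1+\lfloor2^{-j}\int_{J_j}\Xi\rfloor$, so that $\sum2^{-j}m_j<\infty$. For a large integer $k$ define
$$\Phi(z)=V(z)\prod_{j\ge0}\{\operatorname{sinc}(2^{-j}z)\}^{km_j}.$$
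This function has exponential type and the required decay. Its inverse Fourier transform $w_0$ is real, even, smooth and compactly supported, with integral $1$. It remains to show that $w_0\ge0$.

*Step 2: two estimates.* For $y\ge0$ put
$$\rho_j=(4^j+y^2)^{1/2},\qquad v^2=\sum_jm_j\rho_j^{-2},\qquad Q(t)=\sum_jm_j\min(1,t^2/\rho_j^2),\qquad \rho=c_0\rho_0.$$
Here $0<c_0\le\frac12$ is fixed so that $V$ has no zero in $[-2c_0,2c_0]$. We claim that for large $k$, with constants independent of $k$ and $y$,
$$|\Phi(t+iy)|\le\Phi(iy)\,e^{-ckQ(t)}\qquad(t\in\mathbb R), \tag{3.2}$$
$$|(\log\Phi)^{(l)}(t+iy)|\le Ckv^2\rho^{2-l}\qquad(|t|\le\rho,\ l=2,3). \tag{3.3}$$

For the sinc factors in (3.2), rescale the inequality
$$\frac{|\operatorname{sinc}(t+iy)|^2}{\operatorname{sinc}^2(iy)}=1-\frac{t^2}{t^2+y^2}\Big(1-\frac{\sin^2t}{t^2}\,\frac{y^2}{\sinh^2y}\Big)\le1-\frac{ct^2}{1+t^2+y^2}.$$
It is then enough to prove $\log|V(t+iy)/V(iy)|\le CQ(t)$. For $y\le1$ the left side is bounded above, even in $t$, and uniformly smooth near $t=0$, where it vanishes. It is therefore at most $C\min(1,t^2)\le CQ(t)$. For $y\ge1$ use (3.1), the evenness of $\Xi$, and
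$$P_y(s)-\tfrac12P_y(s-t)-\tfrac12P_y(s+t)\le CP_y(s)\min\{1,t^2/(s^2+y^2)\}.$$
This inequality is trivial if $4t^2\ge s^2+y^2$, and follows from Taylor's formula otherwise. On $J_j$ we have $P_y(s)\le C2^{-j}$ and $s^2+y^2\asymp\rho_j^2$. Summing over $j$ gives (3.2).

For (3.3), note that $(\log\operatorname{sinc})''(z)=z^{-2}-\sin^{-2}z$. Hence $(\log\operatorname{sinc})^{(l)}(z)=O((1+|z|)^{-l})$ in the region $|\operatorname{Re}z|\le1+|\operatorname{Im}z|$, and the $j$th factor of $\Phi$ contributes at most $Ckm_j\rho_j^{-l}$. The contribution of $V$ is bounded for $y\le1$. For $y\ge1$, by (3.1), it is at most $C\int\Xi(s)|s-t-iy|^{-l-1}ds$. In both cases it is at most $C\sum m_j\rho_j^{-l}$. Since $\rho_j\ge\rho$, (3.3) follows.

*Step 3: positivity.* By (3.2) and the Paley–Wiener theorem, $w_0$ vanishes off $(-\tau,\tau)$, where $\tau=\limsup_{y\to\infty}y^{-1}\log\Phi(iy)$. Let $-\tau<x\le0$. The derivative of $\log\Phi(iy)$ vanishes at $y=0$ and somewhere exceeds $|x|$, so it equals $|x|$ at some $y\ge0$. Moving the line of integration to this height gives
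$$2\pi w_0(x)=e^{xy}\Phi(iy)\int\operatorname{Re}E(t)\,dt,\qquad E(t)=e^{-itx}\frac{\Phi(t+iy)}{\Phi(iy)}.$$
Here $E(0)=1$, $(\log E)'(0)=0$, and $(\log E)''(0)$ is real.

Put $s=\sqrt k\,vt$ and $\omega=\sqrt k\,v\rho$, and note that $\omega\ge c_0\sqrt k$. For $|s|\le\omega$, (3.2) and (3.3) give
$$e^{-Cs^2}\le|E(t)|\le e^{-cs^2},\qquad|\arg E(t)|\le C|s|^3/\omega.$$
For $|t|\ge\rho$ we have $Q(t)\ge v^2\rho^2\ge c_0^2$. Also $Q(t)\ge\log_2(|t|/\rho_0)$, because $\rho_j\le2^j\rho_0$. Thus $|E(t)|\le e^{-c\omega^2}(\rho/|t|)^{ck}$ in this range. Since $\operatorname{Re}E\ge|E|(1-|\arg E|)$,
$$\sqrt k\,v\int\operatorname{Re}E(t)\,dt\ \ge\ \int_{-\omega}^{\omega}e^{-Cs^2}ds-\frac C\omega-C\omega e^{-c\omega^2}.$$
For large $k$ the right side is positive, uniformly in $y$. As $w_0$ is even, $w_0\ge0$. ∎

LEMMA 3.4. *Suppose that either* (a) *$B_n(f)\to0$ for every $f\in\mathcal A$, in which case put $\varepsilon_n=\mu_n$, or* (b) *$B_n(f)=O(\varepsilon_n)$ for every $f\in\mathcal A_0$, where $0<\varepsilon_n\to0$. Then $T_n\to\infty$ and*
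$$\sup_{[-2,-1]}|W_{T_n}^{(\nu)}|=O\big(T_n^{\nu+2}\varepsilon_n^{1/(\nu+2)}\big). \tag{3.4}$$
*In case* (b), *also $\mu_n^\alpha=O(\varepsilon_n)$.*

PROOF. Every density vanishing off $(0,1)$ lies in $\mathcal A$. In case (a), the uniform boundedness principle therefore gives $|B_n(d)|\le C\|d\|_1$ for $d\in L^1(0,1)$.

In case (b), consider the Banach space of $d\in C^\nu(\mathbb R)$ which vanish off $[-1,1]$ and have finite norm
$$\|d\|=\sup|d^{(\nu)}|+\sup_{u>0}u^{-\alpha}|d^{(\nu)}(-u)|.$$
Let $\zeta\ge0$ be smooth, compactly supported and equal to $1$ on $[-1,1]$. Writing $d=(d+\lambda\zeta)-\lambda\zeta$ with $\lambda$ large shows that $d$ is a linear combination of members of $\mathcal A_0$. Hence $|B_n(d)|\le C\varepsilon_n\|d\|$.

Now take $d(y)=a^\nu q(-y/a)$, where $a>0$ is small and $q$ is smooth with compact support not containing $0$. Then
$$B_n(d)=\int a^{\nu+1}K_n^{(\nu)}(au)\,q(u)\,du.$$
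If $q$ is supported in $(-3,0)$, the modulus of this integral is at most $Ca\|q^{(\nu)}\|_\infty$ in case (a), and at most $C\varepsilon_n\|q^{(\nu)}\|_\infty$ in case (b).

Suppose that a subsequence of $T_n$ has a finite limit $T$. Taking $a=1/M_n$ shows that the entire function $\int_{-1}^1t^\nu e^{-itu}\phi(Tt)\,dt$ vanishes on $(-3,0)$, hence everywhere. This is impossible because $\phi(0)=1$. So $T_n\to\infty$.

Next take $a=\mu_n$, so that $B_n(d)=\int W_{T_n}^{(\nu)}q$. Let $q$ be a fixed smooth density rescaled to live within distance $\lambda$ of a point $u\in[-2,-1]$. Since $|W_T^{(\nu+1)}|\le T^{\nu+2}$,
$$|W_{T_n}^{(\nu)}(u)|\le C\varepsilon_n\lambda^{-\nu-1}+\lambda T_n^{\nu+2}.$$
The choice $\lambda=\varepsilon_n^{1/(\nu+2)}$ gives (3.4).

Finally, $w$ does not agree almost everywhere with a polynomial on $(0,\infty)$. So there is a smooth $q$ with compact support in $(0,\infty)$ and $\int wq^{(\nu)}\ne0$. With $a=\mu_n$ we have $\|d\|=O(\mu_n^{-\alpha})$, while $B_n(d)\to(-1)^\nu\int wq^{(\nu)}$. This proves the last assertion. ∎

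THEOREM 3.1. *For given sequences $\mu_n\to0$ and $M_n\to\infty$, the following are equivalent.*

(i) *Condition* (2.2) *holds.*

(ii) *For some $w$, $B_n(f)=O(\mu_n^\alpha)$ for every $f\in\mathcal A$.*

(iii) *For some $w$, $B_n(f)\to0$ for every $f\in\mathcal A$.*

(iv) *For some $w$ and some $\gamma>0$, $B_n(f)=O(\mu_n^\gamma)$ for every $f\in\mathcal A_0$.*

*In* (ii), *$w$ can be chosen so that also $\operatorname{var}(\hat g)=O(n^{-1}\mu_n^{-2\nu-1})$ for every $f\in\mathcal A$.*

PROOF. Clearly (ii) implies (iii) and (iv).

Assume (iii) or (iv), and put $\lambda_n=\min(\Lambda_n,T_n)$. By Lemmas 3.4 and 3.2, $\lambda_n\to\infty$ and there is $b\in(0,\frac12]$ such that, for large $n$,
$$|\phi(t)|\le Ct^{\nu+2}e^{-b\lambda_n}\qquad\text{when }|t-T_n|\le b\lambda_n.$$
Since $\phi$ is bounded and analytic in the upper half-plane, $\int_1^\infty t^{-2}\log(1/|\phi(t)|)\,dt<\infty$. So Lemma 3.1 applies to the sequences $T_n$ and $\lambda_n$. It gives $\lambda_n=o(T_n)$, whence $\lambda_n=\Lambda_n$ for large $n$. It then gives (2.2).

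Assume (i). Put $p=2(\alpha+\nu+1)$ and
$$\Theta(t)=\sup_n\big(2p\Lambda_n-\big||t|-T_n\big|\big)_+\le2p\,\Omega_{2p}(|t|).$$
By Lemma 3.1, $\Theta$ is finite and satisfies the hypotheses of Lemma 3.3. Let $w$ be the resulting density, translated so that its support lies in $[1,A-1]$ for some $A$.

Drop the index $n$, and take $n$ so large that $T\ge p\Lambda$. Let $\chi(t)=\Pr(|t+Z|\le T)$, where $Z$ is normal with mean $0$ and variance $p\Lambda$. If $||t|-T|\ge p\Lambda$, then $|\chi(t)-I_{[-T,T]}(t)|\le2\mu^{p/2}$. For all other $t$ we have $e^{-\Theta(t)}\le\mu^p$. Hence $W_T$ and its first $\nu$ derivatives differ uniformly by $O(\mu^{p/2})$ from those of
$$\frac1{2\pi}\int e^{-itu}\phi(t)\chi(t)\,dt=\int w(u-z)D_T(z)e^{-p\Lambda z^2/2}\,dz.$$
This last function has integral $\chi(0)=1+O(\mu^{p/2})$. For $u\notin(0,A)$, only $|z|\ge1$ contributes to it, and there $|D_T(z)|\le1$. It follows that, for $j\le\nu$,
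$$\sup_{\mathbb R}|W_T^{(j)}|\le C,\qquad \sup_{u\notin(0,A)}|W_T^{(j)}(u)|\le C\mu^{p/2},\qquad\int_0^AW_T=1+O(\mu^{p/2}).$$

Let $f\in\mathcal A$. In $E\hat g=\mu^{-\nu}\int W_T^{(\nu)}(u)f(-\mu u)\,du$, the range $u\notin(0,A)$ contributes $O(\mu^{p/2-\nu-1})=O(\mu^\alpha)$. On $(0,A)$ we integrate by parts $\nu$ times, with boundary terms $O(\mu^{p/2-\nu})$. Thus
$$E\hat g=\int_0^AW_T(u)g(-\mu u)\,du+O(\mu^\alpha)=g(0)+O(\mu^\alpha).$$
The same splitting gives $E[K_n^{(\nu)}(-X_1)^2]=O(\mu^{-2\nu-1})$. ∎

REMARK 3.1. For given $\mu_n$ and $M_n$ there is thus no intermediate behaviour. Either some $w$ gives the bias order $\mu_n^\alpha$ of an untruncated kernel throughout $\mathcal A$, or every $w$ fails to be asymptotically unbiased at some $f\in\mathcal A$. Part (iv) shows that the obstruction to a rate remains when $g$ is continuous everywhere.

## 3b. Mean square rates

Combining Theorem 3.1 with the variances gives the exact range of attainable rates.

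THEOREM 3.2. *Let $\ell_n\ge1$ be nondecreasing, with $\log\ell_n=o(\log n)$. The following are equivalent.*

(a) *Condition* (1.1) *holds.*

(b) *For some $w,\mu_n,M_n$, every bounded $f\in\mathcal A$ satisfies*
$$E[(\tilde g-g(0))^2]=O\big((\ell_n^{2\nu+1}/n)^{2\alpha/r}\big).$$

(c) *For some $w,\mu_n,M_n$ with $M_n=O(n^{1/r}\ell_n)$, every bounded $f\in\mathcal A$ satisfies*
$$E[(\hat g-g(0))^2]=O(n^{-2\alpha/r}).$$

*Condition* (a) *remains necessary if* (b) *or* (c) *is required only on $\mathcal A_0$.*

PROOF. Let $n_j=2^{2^j}$. The sum of $(\log n)/n$ over $n_j\le n<n_{j+1}$ has order $4^j$. By monotonicity, (1.1) is therefore equivalent to
$$\sum_j4^j/\ell_{n_j}^2<\infty. \tag{3.5}$$

Assume (3.5), and put $T_n=\ell_{n_j}$ for $n_j\le n<n_{j+1}$. For large $n$ take $\mu_n=(T_n^{2\nu+1}/n)^{1/r}$ in case (b) and $\mu_n=n^{-1/r}$ in case (c), with $M_n=T_n/\mu_n$. On the $j$th block $\Lambda_n\le2^{j+1}$, so
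$$\Omega_1(t)\le\sum_j2^{j+1}I\{|t-\ell_{n_j}|\le2^{j+1}\}.$$
Hence (3.5) implies (2.2). Theorem 3.1 now gives (c). It also gives (b), because for bounded $f$
$$n\operatorname{var}(\tilde g)\le\sup f\int(D_{M_n}^{(\nu)})^2=O(M_n^{2\nu+1}).$$

Conversely, let (b) or (c) hold on $\mathcal A_0$, and write the stated rate as $\varepsilon_n^2$. Lemma 3.4 gives $T_n\to\infty$ and $\mu_n=O(\varepsilon_n^{1/\alpha})$. In case (b), take $f\in\mathcal A_0$ equal to a positive constant near $0$. The summands of $\tilde g$ then have bounded means and second moments at least $cM_n^{2\nu+1}$, so $M_n^{2\nu+1}=O(n\varepsilon_n^2)$. In both cases we obtain
$$T_n=O(\ell_n),\qquad M_n=O(n).$$
Since $1/M_n\le\mu_n=O(\varepsilon_n^{1/\alpha})$ for large $n$, it follows that $\Lambda_n\asymp\log n$. So $\varepsilon_n=O(\mu_n^\gamma)$ for some $\gamma>0$, and Theorem 3.1 yields (2.2).

As $\Lambda_{n_j}\asymp2^j$, summing a geometric series gives
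$$\sum_j\Lambda_{n_j}I\{|t-T_{n_j}|\le\Lambda_{n_j}\}\le C\,\Omega_1(t).$$
Integrate against $t^{-2}dt$ over $[1,\infty)$ and use $\Lambda_n=o(T_n)$. This gives $\sum4^j/T_{n_j}^2<\infty$, and (3.5) follows. ∎

REMARK 3.2. The factor $n^\varepsilon$ in the rate of Blum and Susarla can therefore be replaced, for $\tilde g$, by
$$\{\log n\,(\log\log n)^\beta\}^{2\alpha(2\nu+1)/r}$$
for every $\beta>1/2$. No choice of $w$, $\mu_n$ and $M_n$ achieves this with $\beta=1/2$.

## 3c. Arbitrary frequencies

We now drop the fixed density $w$, the interval $[-M_n,M_n]$ and the inversion formula itself. Fix $0<\alpha\le1$, $L>0$, $0<\delta<1$ and $C_0>\frac12$. Let $\mathcal F$ consist of the members of $\mathcal A$, with these values of $L$ and $\delta$, which vanish off $[-1,1]$ and are bounded by $C_0$.

An *$N$-point rule* chooses $t_1,\dots,t_N\in\mathbb C$ in turn, each as a function of the values of $\psi$ at the earlier points. It then returns an arbitrary real function of $\psi(t_1),\dots,\psi(t_N)$. Let $e_N$ be the infimum, over all such rules, of the worst error over $\mathcal F$ in approximating $g(0)$. Put
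$$\kappa=\alpha+\nu,\qquad h_N=\frac{\kappa\log N}{\pi^2N}.$$

The following lemma turns a bound on the number of frequencies into a bound on the measure of a spectrum.

LEMMA 3.5. *Let $H$ belong to a translation-invariant space $\mathcal V$ of continuous functions on $\mathbb R$, of finite dimension $D$. Let $0<\eta<1$, and suppose that $\int_{[-1,1]\setminus[0,\eta]}|H|\le\varepsilon$. Put $G(t)=\int_0^\eta H(u)e^{itu}du$. Then the set $\{t\in\mathbb R:|G(t)|>\varepsilon\}$ has Lebesgue measure at most $2\pi D/(1-\eta)$.*

PROOF. Let $P=1-\eta$ and let $m$ be a positive integer. Suppose that the set contains $mD+1$ points $s_l$ of the lattice $(2\pi/mP)\mathbb Z$. Choose $v(y)=\sum c_le^{is_ly}\not\equiv0$ satisfying the $mD$ linear conditions
$$\int_{jP}^{jP+1}\xi(y)v(y)\,dy=0,\qquad \xi\in\mathcal V,\quad0\le j<m.$$
For $jP\le x<(j+1)P$ take $\xi(y)=H(y-x)$. The range of $y-x$ contains $[0,\eta]$ and lies in $[-1,1]$. Hence
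$$\Big|\sum_lc_lG(s_l)e^{is_lx}\Big|=\Big|\int_0^\eta H(u)v(x+u)\,du\Big|\le\int_{[-1,1]\setminus[0,\eta]}|H(u)|\,|v(x+u)|\,du.$$
Take $L^2$ norms over the period $[0,mP)$. Parseval's identity and Minkowski's inequality give $\sum|c_lG(s_l)|^2\le\varepsilon^2\sum|c_l|^2$, a contradiction.

So the set contains at most $mD$ points of a lattice of spacing $2\pi/(mP)$. It is open, and letting $m\to\infty$ bounds its measure by $2\pi D/P$. ∎

THEOREM 3.3. *For the class $\mathcal F$,*
$$(1-\delta)^\alpha\le\liminf_{N\to\infty}\frac{e_N}{Lh_N^\alpha}\le\limsup_{N\to\infty}\frac{e_N}{Lh_N^\alpha}\le1.$$
*If $\nu=0$, then $e_N/(Lh_N^\alpha)\to1$. The upper bound is obtained with linear rules at equally spaced real frequencies.*

PROOF. *Lower bound.* We begin with the standard duality of optimal recovery (see Micchelli and Rivlin (1977)). Apply a given rule to the uniform density on $[-1,1]$, and let $t_1,\dots,t_N$ be the points it chooses. Let $\mathcal V$ be the real span of $1$ and the real and imaginary parts of the functions $e^{-it_ju}$. This space is translation-invariant and has dimension at most $2N+1$.

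Let $\mathcal D$ be the set of real measurable $d$ on $[-1,1]$ with $|d|\le\min(\frac12,C_0-\frac12)$ which are $C^\nu$ on $[0,\delta]$ and satisfy $|d^{(\nu)}(u)-d^{(\nu)}(0)|\le Lu^\alpha$ there. If $d\in\mathcal D$ is orthogonal to $\mathcal V$ on $[-1,1]$, both densities $\frac12\pm d(-y)$ lie in $\mathcal F$. The rule chooses the same points and returns the same value for both. Its worst error is therefore at least
$$\varepsilon=\sup\{d^{(\nu)}(0):d\in\mathcal D,\ d\perp\mathcal V\}.$$
Write $h=h_N$. We may restrict attention to those $N$ for which $\varepsilon\le Lh^\alpha$. Since $\mathcal D$ is the unit ball of a norm, the Hahn–Banach theorem gives $H\in\mathcal V$ with
$$\Big|d^{(\nu)}(0)-\int_{-1}^1H(u)d(u)\,du\Big|\le\varepsilon\qquad\text{for all }d\in\mathcal D. \tag{3.6}$$

Let $\eta=\delta$ if $\nu\ge1$, and let $\eta\in(0,\delta]$ be arbitrary if $\nu=0$. Applying (3.6) to functions vanishing on $[0,\eta]$ gives
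$$\int_{[-1,1]\setminus[0,\eta]}|H|\le C\varepsilon.$$
Define $G$ as in Lemma 3.5. Apply (3.6) to suitable multiples of $\cos tu$ and $\sin tu$, using $|e^{itu}-1|\le2|tu|^\alpha$. This gives $|G(t)|\le|t|^\nu+C\varepsilon(1+|t|^\kappa)$ for real $t$.

Put $\Gamma(z)=h^\nu G(z/h)$. Then $|\Gamma(t)|\le C|t+i|^\kappa$ on $\mathbb R$. By Lemma 3.5, $|\Gamma(t)|\le Ch^\kappa$ outside a set of measure at most $2m$, where
$$m=\frac{\pi(2N+1)h}{1-\eta}\sim\frac{2\kappa\log N}{\pi(1-\eta)}.$$
The Poisson kernel is symmetric and decreasing. So, seen from any point of height $y>0$, the complement of that set has harmonic measure at least $\frac2\pi\arctan(y/m)$. The function $\Gamma(z)(z+i)^{-\kappa}$ is bounded and analytic in the upper half-plane. Hence, for $\operatorname{Im}z=y$,
$$|\Gamma(z)|\le C|z+i|^\kappa\exp\Big\{-\frac{2\kappa}\pi\log\frac1h\,\arctan\frac ym\Big\}. \tag{3.7}$$
Here $C$ is independent of $y$, $N$ and the rule. For fixed $y$ the exponent tends to $-(1-\eta)y$.

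Fix $0<s<1-\eta$ and $0<a<Ls^\alpha$. There is a smooth $q$, supported in $[-1,s]$, such that $|q^{(\nu)}(u)-a|\le Lu^\alpha$ for $u\ge0$. To construct it, mollify $\{a-L(u-\lambda)_+^\alpha\}_+$ at a small radius $\lambda$, integrate $\nu$ times from $s$, and cut off smoothly on the negative axis. For large $N$ the function $d(u)=h^\kappa q(u/h)I\{u\ge0\}$ lies in $\mathcal D$, and $d^{(\nu)}(0)=ah^\alpha$.

Let $q^\wedge(z)=\int q(u)e^{-izu}du$. For $\operatorname{Im}z=y>0$ we have $|q^\wedge(z)|\le Ce^{sy}|z+i|^{-\kappa-2}$, and Fourier inversion gives
$$h^{-\alpha}\int H(u)d(u)\,du=\frac1{2\pi}\int_{\operatorname{Im}z=y}q^\wedge(z)\Gamma(z)\,dz.$$
By (3.7), the upper limit of the modulus of this expression is at most $Ce^{-(1-\eta-s)y}$. Since $y$ is arbitrary, the expression tends to $0$. Now (3.6) gives $\liminf\varepsilon/h^\alpha\ge a$. Let $a\uparrow Ls^\alpha$ and $s\uparrow1-\eta$, and, if $\nu=0$, let $\eta\downarrow0$.

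*Upper bound.* Take a new $\eta\in(0,1)$, and a smooth density $w$ supported in $[1,1+\eta]$, with characteristic function $\phi$. For $T\ge1$ define
$$\chi_T(T\tanh s)=\phi(Ts)e^{-s^2}\quad(s\in\mathbb R),\qquad\chi_T(t)=0\quad(|t|\ge T).$$
The substitution is the one that diagonalizes the finite Hilbert transform (Koppelman and Pincus (1959)). Let $k_T(u)=(2\pi)^{-1}\int e^{-itu}\chi_T(t)\,dt$. This function is real and has integral $1$.

With $t=T\tanh s$ we have $d/dt=T^{-1}\cosh^2s\;d/ds$ and $|Ts|\ge|t|$. The factor $e^{-s^2}$ absorbs all powers of $s$ and $e^{|s|}$. Hence the functions $\chi_T$, and therefore the $k_T$, form a bounded family in the Schwartz space. Since $\chi_T\to\phi$ pointwise as $T\to\infty$, dominated convergence gives
$$\int|k_T(u)|\,|u|^\alpha du\to\int w(u)u^\alpha du\le(1+\eta)^\alpha. \tag{3.8}$$

For $u\le0$, write $k_T^{(j)}(u)$ as an integral in $s$ and move the path to $\operatorname{Im}s=\beta$, where $0<\beta<\pi/2$. On that line $\tanh s$ and $1/\cosh s$ are bounded, $\operatorname{Im}\tanh s\ge0$, and $|\phi(Ts)|\le e^{-\beta T}$. Thus $|k_T^{(j)}(u)|\le CT^{j+1}e^{-\beta T}$. Use this with a slightly larger $\beta$, and take a weighted geometric mean with the Schwartz bounds. For every $\beta<\pi/2$ we obtain
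$$|k_T^{(j)}(u)|\le Ce^{-\beta T}(1+u^2)^{-1},\qquad u\le0,\quad j\le\nu. \tag{3.9}$$

Put $P=1+\eta$ and $t_j=2\pi j/P$. Let $\mu\to0$ with $\mu\ge P^2h_N$, and take $T=\mu t_N$ and $\beta=\pi/(2P)$. Then $e^{-\beta T}\le N^{-\kappa}=o(\mu^\kappa)$. Consider
$$\frac1P\sum_{|j|\le N}(-it_j)^\nu\chi_T(\mu t_j)\,\psi(t_j). \tag{3.10}$$
This is an $N$-point rule, because $\psi(0)=1$ and $\psi(-t)=\overline{\psi(t)}$. By Poisson summation it equals $\int_{-1}^1H(u)f(-u)\,du$, where now
$$H(u)=\mu^{-\nu-1}\sum_{l\in\mathbb Z}k_T^{(\nu)}\big((u+lP)/\mu\big).$$
For $|u|\le1$ we have $|u+lP|\ge\eta|l|$, so the terms with $l\ne0$ sum to $O(\mu^p)$ for every $p$.

The term $l=0$ contributes $\mu^{-\nu}\int k_T^{(\nu)}(u)f(-\mu u)\,du$. By (3.9) and the Schwartz bounds, the ranges $u<0$ and $u>\delta/\mu$ give $o(\mu^\alpha)$. On the remaining range we integrate by parts $\nu$ times. The functions $f,\dots,f^{(\nu)}$ are bounded on $[-\delta,0]$ uniformly over $\mathcal F$, since the Taylor polynomial of $f$ of degree $\nu$ at $0$ is bounded there by $C_0+L$. So the boundary terms are also $o(\mu^\alpha)$, and (3.10) equals
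$$\int_0^{\delta/\mu}k_T(u)g(-\mu u)\,du+o(\mu^\alpha).$$
Also $\int_0^{\delta/\mu}k_T=1+o(\mu^\alpha)$. By (A1) and (3.8), the error of (3.10) is at most $L(P^\alpha+o(1))\mu^\alpha$, uniformly over $\mathcal F$. Take $\mu=P^2h_N$ and then let $\eta\downarrow0$. ∎

The statistical consequence is as follows.

THEOREM 3.4. *Let $N=N_n\to\infty$. Let $R_n$ be the minimax mean square error for $g(0)$ over $\mathcal F$ among the estimators $\operatorname{Re}\{c_0+\sum_{j=1}^Nc_j\psi_n(t_j)\}$, where the $c_j$ and $t_j$ are arbitrary nonrandom complex numbers. Then*
$$R_n\asymp n^{-2\alpha/r}+\Big(\frac{\log N}N\Big)^{2\alpha}.$$
*In particular, $R_n=O(n^{-2\alpha/r})$ if and only if $\liminf N/(n^{1/r}\log n)>0$.*

PROOF. For the upper bound, replace $\psi$ by $\psi_n$ in (3.10), with $\mu=\max(P^2h_N,n^{-1/r})$. The bias is $O(\mu^\alpha)$, and the variance is at most $C_0n^{-1}\int_{-1}^1H^2=O(n^{-1}\mu^{-2\nu-1})$.

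Conversely, take an estimator of the stated form with maximum risk $R$. Its expectation is an $N$-point rule, so $R\ge e_N^2$.

The other term comes from the usual two-point argument. Write the estimator as $n^{-1}\sum\xi(X_j)$. Choose a smooth compactly supported $q$ with $\int q=0$, $q^{(\nu)}(0)\ne0$ and $|q^{(\nu)}(u)-q^{(\nu)}(0)|\le L|u|^\alpha$. Put $a=n^{-1/r}$ and $d(y)=a^\kappa q(y/a)$. For large $n$, both $\frac12$ and $\frac12+d$ define members of $\mathcal F$. With the variance taken under the uniform density,
$$\Big(\int\xi(y)d(y)\,dy\Big)^2\le2\operatorname{var}(\xi(X_1))\int d(y)^2dy\le CnRa^r=CR.$$
Both biases are at most $\sqrt R$ in modulus. Hence $a^\alpha|q^{(\nu)}(0)|\le C\sqrt R$. ∎

## 4. Concluding remarks

If (A1) holds on both sides of $0$, a fixed band-limited Schwartz kernel in place of $k_T$ gives error $O(N^{-\alpha})$. So the logarithm in Theorems 3.3 and 3.4 is caused by the one-sidedness of (A1), and no placement of the frequencies removes it. The further factor in Theorem 3.2, slightly more than $(\log\log n)^{1/2}$, is caused by using one density $w$ and a sharp cut-off for all $n$.

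The lower bound in Theorem 3.3 comes from two densities whose characteristic functions agree at $t_1,\dots,t_N$. For frequencies fixed in advance, it therefore applies to every estimator in any experiment whose law depends on $f$ only through $\psi(t_1),\dots,\psi(t_N)$. The law of $\psi_n(t_1),\dots,\psi_n(t_N)$ is not of this kind, and we have not proved Theorem 3.4 for nonlinear functions of these values. Nor have we removed the factor $(1-\delta)^\alpha$ from Theorem 3.3 when $\nu\ge1$.
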